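# On strictly dissipative selfadjoint boundary relations which trap waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-time behaviour of the block operator matrices of Staffans and Weiss, whose boundary relations were identified by Trostorff as the monotone selfadjoint ones. Under a compactness and unique continuation hypothesis, all strictly dissipative relations of this class drive every solution to an equilibrium if and only if one of the two boundary data spaces is compactly embedded. In that case the same is true for strictly dissipative subdifferentials of even convex functions. On bounded Lipschitz domains this covers the wave equation, but not Maxwell's equations. For the latter we consider a scalar boundary conductivity $\sigma>0$ with $\sigma,1/\sigma\in L_1$. Every solution converges if $\sigma$ or $1/\sigma$ lies in weak $L_2$. If the boundary has a smooth piece, the exponent 2 is sharp: we construct a $\sigma$, smooth off one point and with $\sigma,1/\sigma\in L_q$ for all $q<2$, for which certain waves collapse towards that point and keep almost all of their energy forever.

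**Mathematics subject classification:** 47B44, 47H20, 35Q61, 93D20

## 1 Introduction

Staffans and Weiss [15] describe a large family of boundary control systems by operator matrices
$$A\subseteq\begin{pmatrix}K^\diamond K&-L^\diamond\\ L&0\end{pmatrix}.\tag{1}$$
In the applications, $L$ lies between the minimal realization $G_0$ and the maximal realization $G$ of the gradient or the curl, and $K$ is a trace operator. Trostorff [17] proved that, for an arbitrary pair $G_0\subseteq G$, these operators correspond exactly to the monotone selfadjoint relations $h$ on the boundary data space $\mathcal{BD}(G)$. He proposed this as a route for carrying results of system theory over to nonlinear problems.

We ask how far the correspondence extends from generation to stability. If $h$ is an injective operator, then every nonzero boundary datum dissipates energy, and one expects all solutions to come to rest. Under a hypothesis satisfied by the gradient and the curl on bounded Lipschitz domains, we determine the pairs for which this is true (Theorem 3.1). For the gradient it is true, even for a natural class of nonlinear relations. For the curl it is false.

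The failure is not caused by the abstract, possibly nonlocal, operators $K$ of [17]. It already occurs for $Ku=\sqrt\sigma\,\mathbf n\times u$ with a scalar weight $\sigma>0$. Among weights with $\sigma,1/\sigma\in L_1$, and near a smooth boundary point $p$, we locate the threshold up to a logarithm (Theorem 3.2). A bound $C|x-p|^{-1}$ on either $\sigma$ or $1/\sigma$ gives stability. The same bound on both, weakened by a factor $|\log|x-p||^\beta$ with $\beta>1$, does not.

For second order systems with $K$ bounded relative to $L$, strong stability was derived from approximate observability, under a spectral assumption, by Tucsnak and Weiss [18]. Conrad and Pierre [7] treat damping by subdifferentials using LaSalle's principle, which needs precompact orbits. We cannot obtain precompactness from the resolvent, which for the wave equation is compact only for compact impedance operators [10]. For Maxwell's equations, the stability results known to us, such as [3, 14], concern coefficients that are bounded and uniformly positive on the damped part of the boundary. Eller and Karabash construct generators for arbitrary nonnegative measurable coefficients [8] and prove discreteness of the nonzero spectrum for bounded coercive ones [9]. We know of no earlier positive weight for which stability fails.

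Our example borrows several ideas. Sheets conducting only along spirals appear in antenna theory [6]. Surfaces on which both fields vanish in one tangential direction are the soft and hard surfaces of [11]. Singularities $r^{-1/2+i\mu}$ carrying energy into a point are known for conical tips of materials with negative permittivity [4]. Here the medium is the vacuum and the boundary may be a sphere.

Section 2 collects the facts on boundary relations and traces that we need, and Section 3 contains the two theorems and their proofs. All Hilbert spaces are complex and separable, with norm $\|\cdot\|$ and inner product $\langle\cdot|\cdot\rangle$ linear in the second argument.

## 2 Preliminaries

### 2.1 Boundary data spaces and boundary relations

Let $G_0:\mathcal D(G_0)\subseteq E\to H$ and $D_0:\mathcal D(D_0)\subseteq H\to E$ be closed and densely defined, with $G_0\subseteq G:=-D_0^*$. Put $D:=-G_0^*$. On $X:=E\oplus H$ we consider
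$$A_{\min}:=\begin{pmatrix}0&D_0\\G_0&0\end{pmatrix}\subseteq A_{\max}:=\begin{pmatrix}0&D\\G&0\end{pmatrix}.$$
Domains carry their graph norms. The orthogonal complement of $\mathcal D(G_0)$ in $\mathcal D(G)$ is $\mathcal{BD}(G)=\ker(1-DG)$. The space $\mathcal{BD}(D)=\ker(1-GD)$ is defined likewise, and $D$ maps it unitarily onto $\mathcal{BD}(G)$, see [17, Section 2.2]. Using the orthogonal projections onto these spaces, we set
$$\gamma u:=\pi_{\mathcal{BD}(G)}u,\qquad\delta w:=D\pi_{\mathcal{BD}(D)}w.$$
Then
$$\langle Gu|w\rangle+\langle u|Dw\rangle=\langle\gamma u|\delta w\rangle_{\mathcal{BD}(G)}\qquad(u\in\mathcal D(G),\ w\in\mathcal D(D)).\tag{2}$$
Indeed, both sides vanish if $u\in\mathcal D(G_0)$ or $w\in\mathcal D(D_0)$, and on the boundary data spaces (2) follows from $GDw=w$.

For a relation $h$ on $\mathcal{BD}(G)$, let $A_h$ be the restriction of $A_{\max}$ to the pairs with $(\gamma u,\delta w)\in h$.

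**Theorem 2.1** ([16, Theorem 3.1], [5, Théorème 3.1]). *Let $h$ be maximal monotone with $(0,0)\in h$. Then $A_h$ is maximal monotone, and $-A_h$ generates a possibly nonlinear contraction semigroup $T$ on $X$. For $x_0\in\mathcal D(A_h)$, the orbit $x(t)=T(t)x_0$ is Lipschitz continuous, stays in $\mathcal D(A_h)$, is bounded in $\mathcal D(A_{\max})$, and satisfies $x'=-A_{\max}x$ almost everywhere.*

**Definition.** We call $h$ *stabilizing* if $T(t)x_0$ converges in norm as $t\to\infty$ for every $x_0\in X$. We call a linear $h$ *trapping* if for every $\varepsilon>0$ there is a unit vector $x_0\perp\ker A_h$ with $\|T(t)x_0\|\geq1-\varepsilon$ for all $t\geq0$.

In the linear case $\ker A_h=\ker A_h^*$ reduces $T$, so a convergent orbit in $(\ker A_h)^\perp$ tends to $0$. Hence a trapping relation is not stabilizing.

### 2.2 Potentials and the class of Staffans and Weiss

**Definition.** A *potential* is an even, convex, lower semicontinuous function $\Phi:\mathcal{BD}(G)\to[0,\infty]$ with $\Phi(0)=0$. Its conjugate and its subdifferential are
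$$\Phi^*(g):=\sup_f\big(\operatorname{Re}\langle f|g\rangle-\Phi(f)\big),\qquad\partial\Phi:=\{(f,g)\,|\,\operatorname{Re}\langle f|g\rangle=\Phi(f)+\Phi^*(g)\}.$$
We call $\Phi$ and $\partial\Phi$ *strict* if $\Phi$ and $\Phi^*$ vanish only at $0$.

The relation $\partial\Phi$ is odd and maximal monotone [5]. Strictness means that it contains no pair $(f,0)$ or $(0,g)$ other than $(0,0)$. Since $\Phi$ is even, every $x=(u,w)\in\mathcal D(A_{\max})$ satisfies
$$|\operatorname{Re}\langle\gamma u|\delta w\rangle|\leq d(x):=\Phi(\gamma u)+\Phi^*(\delta w).\tag{3}$$

Now let $G_0\subseteq L\subseteq G$ and $E_0:=\mathcal D(L)$. Let $K:E_0\to U$ be a linear map into a Hilbert space such that $K|_{\mathcal D(G_0)}=0$ and $\binom LK:E_0\subseteq E\to H\oplus U$ is closed. Denote by $L^\diamond,K^\diamond$ the dual maps into $E_0'$. The operator (1) is defined on the pairs $(u,w)\in E_0\times H$ with $K^\diamond Ku-L^\diamond w\in E$. By [17, Lemma 3.1] and (2), it is the restriction of $A_{\max}$ to the pairs with
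$$u\in E_0,\qquad\langle\gamma v|\delta w\rangle=\langle Kv|Ku\rangle\quad(v\in E_0).\tag{4}$$
Thus $A=A_{\partial\Phi}$, where $\Phi(\gamma u)=\frac12\|Ku\|^2$ for $u\in E_0$ and $\Phi=\infty$ elsewhere. Moreover, $\sqrt{2\Phi^*(g)}$ is the least $b$ such that
$$|\langle\gamma v|g\rangle|\leq b\|Kv\|\qquad(v\in E_0),\tag{5}$$
and it is infinite if there is no such $b$.

**Theorem 2.2** ([17, Theorem 3.2]). *The relations $\partial\Phi$ obtained in this way are exactly the maximal monotone selfadjoint relations on $\mathcal{BD}(G)$.*

Such a relation $h$ is strict if and only if it is an injective operator. In that case $\Phi(f)=\frac12\|h^{1/2}f\|^2$ and $\Phi^*(g)=\frac12\|h^{-1/2}g\|^2$.

### 2.3 Maxwell's equations with a weighted trace

Let $\Omega\subseteq\mathbb R^3$ be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\mathbf n$. Let $G=\operatorname{curl}$ and $D=-\operatorname{curl}$, with maximal domains in $L_2(\Omega)^3$. The subscript $\tau$ denotes tangential parts. We say that $u\in\mathcal D(\operatorname{curl})$ has an *integrable trace* if there is a tangential field $\mathbf n\times u\in L_1(\Gamma)^3$ with
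$$\langle\gamma u|\delta v\rangle=\int_\Gamma\overline{\mathbf n\times u}\cdot v\qquad(v\in C^\infty(\overline\Omega)^3).$$

A *weight* is a function $\sigma:\Gamma\to(0,\infty)$ with $\sigma,1/\sigma\in L_1(\Gamma)$. Given a weight, let $E_0$ consist of all $u$ with an integrable trace such that
$$Ku:=\sqrt\sigma\,\mathbf n\times u\in L_2(\Gamma)^3.$$
Since $\|\mathbf n\times u\|_{L_1}\leq\|1/\sigma\|_{L_1}^{1/2}\|Ku\|$, the operator $\binom LK$ is closed. We obtain a selfadjoint relation $h_\sigma$, which encodes the boundary condition $w_\tau=\sigma\,\mathbf n\times u$, compare [19]. It is strict, because $C^\infty(\overline\Omega)^3$ is contained in $E_0$ and dense in $\mathcal D(\operatorname{curl})$. By (5),
$$2\Phi^*(\delta w)\leq\int_\Gamma\sigma^{-1}|w_\tau|^2\qquad(w\in C^\infty(\overline\Omega)^3).\tag{6}$$

We use two further known facts. First, there is a bounded linear map $R:\operatorname{ran}(\operatorname{curl})\to H^1(\Omega)^3$ with $\operatorname{curl}R=1$, see [1, Section 3]. Second, $H^{1/2}(\Gamma)$ embeds into the Lorentz space $L_{4,2}(\Gamma)$, see [12]. By Hölder's inequality, every $\varrho\geq0$ in the weak Lebesgue space $L_{2,\infty}(\Gamma)$ therefore satisfies
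$$\int_\Gamma\varrho|v|^2\leq C\|v\|_{H^1(\Omega)}^2\qquad(v\in H^1(\Omega)^3).\tag{7}$$

## 3 Main results

**Hypothesis.**

(a) $G$ and $D$ have closed ranges and compact Moore–Penrose inverses $G^\dagger$ and $D^\dagger$.

(b) $A_{\min}$ has no eigenvalue other than $0$.

Taking adjoints shows that (a) is equivalent to the same statement for $D_0$ and $G_0$. On a bounded Lipschitz domain, (a) holds for the gradient by Rellich's theorem and for the curl by [13]. In both cases (b) holds too: the zero extension of an eigenvector is an eigenvector on the whole space, so its Fourier transform is supported in a sphere.

**Theorem 3.1.** *Under the hypothesis, the following statements are equivalent.*

*(i) Every injective, monotone, selfadjoint operator in $\mathcal{BD}(G)$ is stabilizing.*

*(ii) $\partial\Phi$ is stabilizing for every strict potential $\Phi$.*

*(iii) At least one of the embeddings $\mathcal{BD}(G)\hookrightarrow E$ and $\mathcal{BD}(D)\hookrightarrow H$ is compact.*

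*If they fail, then some operator as in (i) is trapping.*

For the gradient on a bounded Lipschitz domain, (iii) holds because $\mathcal{BD}(G)\subseteq H^1(\Omega)$.

**Theorem 3.2.** *Let $\Omega\subseteq\mathbb R^3$ be a bounded Lipschitz domain.*

*(a) If $\sigma$ is a weight and $\sigma$ or $1/\sigma$ belongs to $L_{2,\infty}(\Gamma)$, then $h_\sigma$ is stabilizing.*

*(b) Let $\Gamma$ be smooth near $p\in\Gamma$, and let $\beta>1$. There is a weight $\sigma$, smooth on $\Gamma\setminus\{p\}$ and equal to $1$ outside any prescribed neighbourhood of $p$, such that*
$$\sigma(x)+\frac1{\sigma(x)}\leq C\,\frac{|\log|x-p||^\beta}{|x-p|}\quad\text{near }p$$
*and $h_\sigma$ is trapping. More precisely, for every $\varepsilon>0$ there is a unit vector $x_0\perp\ker A_{h_\sigma}$ such that*
$$\liminf_{t\to\infty}\|T(t)x_0\|_{L_2(\Omega\cap N)}\geq1-\varepsilon$$
*for every neighbourhood $N$ of $p$.*

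In (b), both $\sigma$ and $1/\sigma$ lie in $L_q(\Gamma)$ for all $q<2$, so the exponent in (a) cannot be lowered. The trapped fields are divergence-free, since $\ker A_{h_\sigma}$ contains all pairs of gradients of test functions. We do not decide the range $0<\beta\leq1$.

We first prove the positive statements. Given a potential, call a sequence $x_n=(u_n,w_n)$ *quiet* if it is bounded in $\mathcal D(A_{\max})$, $A_{\max}x_n\rightharpoonup0$ and $d(x_n)\to0$. By (2) and (3), a quiet sequence satisfies
$$\operatorname{Re}\langle Gu_n|w_n\rangle+\operatorname{Re}\langle u_n|Dw_n\rangle\to0.\tag{8}$$

**Lemma 3.3.** *Assume the hypothesis and let $\Phi$ be a strict potential. Suppose that for every quiet sequence one, and hence each, of the two terms in (8) tends to $0$. Then $\partial\Phi$ is stabilizing.*

*Proof.* The initial values with convergent orbits form a closed set. So it suffices to consider an orbit $x(\cdot)$ starting in the dense set $\mathcal D(A_{\partial\Phi})$. By (2), $\frac12\frac{d}{dt}\|x(t)\|^2=-d(x(t))$ almost everywhere. Hence $d(x(\cdot))$ is integrable.

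*Step 1: $A_{\max}x(t)\rightharpoonup0$.* Let $t_n\to\infty$. By Lipschitz continuity and a diagonal argument, along a subsequence $x(t_n+s)\rightharpoonup y(s)$ in $\mathcal D(A_{\max})$ for all $s\geq0$. The limit satisfies $y(s)=y(0)-\int_0^sA_{\max}y$. Weak lower semicontinuity and Fatou's lemma give $d(y(s))=0$ for almost every $s$. By strictness, $y(s)\in\mathcal D(A_{\min})$ for these $s$.

It follows that $y(s)=e^{-s\hat A}y(0)$, where
$$\hat A:=\begin{pmatrix}0&D_0\\G&0\end{pmatrix}.$$
This operator is skew-selfadjoint, and by (a) it has an orthonormal basis of eigenvectors. For $\lambda\in\mathbb R$, the means $m_S:=S^{-1}\int_0^Se^{i\lambda s}y(s)\,ds$ converge to the component of $y(0)$ in $\ker(\hat A-i\lambda)$. They lie in $\mathcal D(A_{\min})$, and integration by parts gives $(A_{\min}-i\lambda)m_S\to0$. As $A_{\min}$ is closed, (b) shows that this component vanishes for $\lambda\neq0$. Thus $A_{\max}y(0)=0$, which proves the claim.

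*Step 2: $x(t+s)-x(t)\to0$ for each $s>0$.* Choose $t_n\to\infty$ with $d(x(t_n))+d(x(t_n+s))\to0$. By Step 1 and Jensen's inequality, the three sequences
$$x(t_n),\qquad x(t_n+s),\qquad\tilde x_n=(\tilde u_n,\tilde w_n):=\frac1s\int_{t_n}^{t_n+s}x(t)\,dt$$
are quiet. If $(u_n,w_n)$ is one of the first two, then $(u_n,\tilde w_n)$ and $(\tilde u_n,w_n)$ are quiet as well. So $\operatorname{Re}\langle u_n|D\tilde w_n\rangle\to0$ and $\operatorname{Re}\langle w_n|G\tilde u_n\rangle\to0$. Consequently,
$$\|x(t_n+s)-x(t_n)\|^2=-s\operatorname{Re}\langle x(t_n+s)-x(t_n)|A_{\max}\tilde x_n\rangle\to0.$$
The claim follows because $\|x(t+s)-x(t)\|$ is nonincreasing in $t$.

*Step 3.* We conclude as in [2]. Let $a:=\lim\|x(t)\|$. Since the semigroup is odd, $\|x(t+s)+x(t)\|$ is nonincreasing in $t$, and by Step 2 its limit is $2a$. The parallelogram law gives
$$\|x(t+s)-x(t)\|^2\leq4\|x(t)\|^2-4a^2$$
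for all $s,t\geq0$. Hence $x(t)$ converges. ∎

*Proof of (iii)⇒(ii)⇒(i) in Theorem 3.1.* Let $\mathcal{BD}(G)\hookrightarrow E$ be compact and let $(u_n,w_n)$ be quiet. Since $\ker G_0\perp\operatorname{ran}D$,
$$\langle u_n|Dw_n\rangle=\langle\gamma u_n+G_0^\dagger G_0(u_n-\gamma u_n)\,|\,Dw_n\rangle_E.$$
The first arguments form a precompact sequence and $Dw_n\rightharpoonup0$, so this tends to $0$. If the other embedding is compact, then $\langle Gu_n|w_n\rangle\to0$ by symmetry. Lemma 3.3 gives (ii), and (i) is a special case of (ii). ∎

*Proof of Theorem 3.2 (a).* Let $(u_n,w_n)$ be quiet. Suppose first that $1/\sigma\in L_{2,\infty}$. By (5), (6), (7) and density,
$$|\langle\gamma u|\delta v\rangle|\leq C\|Ku\|\,\|v\|_{H^1}\qquad(u\in E_0,\ v\in H^1(\Omega)^3).$$
The fields $v_n:=R\operatorname{curl}w_n$ tend to $0$ weakly in $H^1$, hence strongly in $L_2$. Therefore
$$\langle u_n|Dw_n\rangle=\langle u_n|Dv_n\rangle=\langle\gamma u_n|\delta v_n\rangle-\langle Gu_n|v_n\rangle\to0.$$
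If instead $\sigma\in L_{2,\infty}$, take $v_n:=R\operatorname{curl}u_n$. By (7), $v_n\in E_0$ and $Kv_n$ is bounded. Since $\Phi^*(\delta w_n)\to0$, we get from (5) that
$$\langle Gu_n|w_n\rangle=\langle\gamma v_n|\delta w_n\rangle-\langle v_n|Dw_n\rangle\to0.$$
In both cases Lemma 3.3 applies. ∎

The negative statements rest on a dissipative version of Cook's method from scattering theory. It does not require the approximate solution to satisfy the boundary condition.

**Lemma 3.4.** *Let $A=A_h$ be an operator of the form (1), as in Section 2.2. Let $z\in C^1([0,\infty);X)$ take values in $\mathcal D(A_{\max})$, with $\|z(t)\|\to1$ and $z(t)\rightharpoonup0$. Suppose that*
$$\|z'(t)+A_{\max}z(t)\|+d(z(t))\leq\alpha(t)$$
*for an integrable function $\alpha$. Then for every $\varepsilon>0$ there are $t_0\geq0$ and a unit vector $x_0\perp\ker A$ with*
$$\|T(t)x_0-z(t_0+t)\|\leq\varepsilon\qquad(t\geq0).$$
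*In particular, $h$ is trapping.*

*Proof.* Let $y=(u,w)\in\mathcal D(A)$, and let $\tilde y=(\tilde u,\tilde w)$ satisfy $d(\tilde y)<\infty$. Put $v:=u-\tilde u\in E_0$ and $b:=\sqrt{2\Phi^*(\delta\tilde w)}$. By (2), (4) and (5),
$$\operatorname{Re}\langle y-\tilde y|A_{\max}(y-\tilde y)\rangle\geq\|Kv\|^2-(\|K\tilde u\|+b)\|Kv\|\geq-d(\tilde y).$$
Thus $e(t):=T(t)y-z(t_0+t)$ satisfies $\frac12\frac d{dt}\|e\|^2\leq\alpha(t_0+t)(1+\|e\|)$ almost everywhere. With $a:=\int_{t_0}^\infty\alpha$ and $M:=\sup\|e\|<\infty$, we obtain $M^2\leq\|e(0)\|^2+2a+2aM$. Letting $y\to z(t_0)$ gives
$$\|T(t)z(t_0)-z(t_0+t)\|\leq\sqrt{2a}+2a\qquad(t\geq0).$$

Let $Q$ be the orthogonal projection onto $\ker A$. Then $QT(t)z(t_0)=Qz(t_0)$ and $Qz(t_0+t)\rightharpoonup0$, so $\|Qz(t_0)\|\leq\sqrt{2a}+2a$. For large $t_0$, the normalization $x_0$ of $(1-Q)z(t_0)$ therefore has the required property. Finally, $\|T(t)x_0\|$ is nonincreasing with limit at least $1-\varepsilon$. ∎

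*Proof of the remaining part of Theorem 3.1.* Assume that (iii) fails, and set
$$N_G:=\ker G\cap\operatorname{ran}D,\qquad N_D:=\ker D\cap\operatorname{ran}G.$$
Every $u\in\mathcal{BD}(G)$ lies in $\operatorname{ran}D=(\ker G_0)^\perp$, and so does $G^\dagger Gu$. Hence $u-G^\dagger Gu\in N_G$. As $G^\dagger$ is compact and $\mathcal{BD}(G)\hookrightarrow E$ is not, $N_G$ is infinite-dimensional. The same holds for $N_D$.

Let $Y:=L_2(0,1)$, with the basis $e_j(\lambda):=e^{2\pi ij\lambda}$, $j\in\mathbb Z$, and let $\Lambda$ be multiplication by $\lambda$. Compact operators map orthonormal sequences to null sequences. So there are isometries $V:Y\to N_G$ and $W:Y\to N_D$ with
$$\sum_j\big(\|D^\dagger Ve_j\|+\|G^\dagger We_j\|\big)<\infty.\tag{9}$$
Define $J_1:=V+G^\dagger W\Lambda$ and $J_2:=W-D^\dagger V\Lambda$. Then $GJ_1=W\Lambda$ and $DJ_2=-V\Lambda$. Since $\operatorname{ran}G^\dagger\perp N_G$ and $\operatorname{ran}D^\dagger\perp N_D$, formula (2) gives
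$$\langle\gamma J_1c|\delta J_2\tilde c\rangle=\langle\Lambda c|\tilde c\rangle-\langle c|\Lambda\tilde c\rangle=0\qquad(c,\tilde c\in Y).$$
Thus $\mathcal{BD}(G)=\mathcal B_1\oplus\mathcal B_2$ with $\operatorname{ran}\gamma J_1\subseteq\mathcal B_1$ and $\operatorname{ran}\delta J_2\subseteq\mathcal B_2$. Choose positive injective trace class operators $h_j$ on $\mathcal B_j$. Then $h:=h_1\oplus h_2^{-1}$ is an operator as in (i).

Take $c_0\in C_c^\infty(0,1)$ with $\|c_0\|^2=\frac12$, and put
$$c(t):=e^{it\Lambda}c_0,\qquad z(t):=(J_1c(t),\,iJ_2c(t)).$$
As $c(t)\rightharpoonup0$, we have $z(t)\rightharpoonup0$ and $\|z(t)\|\to1$. Moreover,
$$z'+A_{\max}z=(iG^\dagger W\Lambda^2c,\ D^\dagger V\Lambda^2c).$$
Its norm is integrable by (9), because the functions $t\mapsto\langle e_j|\Lambda^2c(t)\rangle$ are translates of a single Schwartz function. Finally,
$$2d(z)=\|h_1^{1/2}\gamma J_1c\|^2+\|h_2^{1/2}\delta J_2c\|^2.$$
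Both operators applied to $c$ here are Hilbert–Schmidt. By Plancherel's theorem, $\int|\langle f|c(t)\rangle|^2dt\leq2\pi\|c_0\|_\infty^2\|f\|^2$ for $f\in Y$. Hence $d(z)$ is integrable, and $h$ is trapping by Lemma 3.4. ∎

**Remark 3.5.** This construction needs only that $N_G$ and $N_D$ are infinite-dimensional. For the curl, both spaces contain the gradients of all harmonic polynomials. So (i)–(iii) fail on every bounded Lipschitz domain in $\mathbb R^3$.

We turn to Theorem 3.2 (b) and work first in the half-space $\{y_3\geq0\}$ with the origin removed. Let $\Pi:=\{y\neq0\,|\,y_3=0\}$, let $\theta$ be the azimuth around the $y_3$-axis, and put
$$r:=|y|,\qquad\ell:=1+|\log r|,\qquad\Theta:=\frac1r-\theta\pmod{2\pi}.$$
The level curves of $\Theta$ in $\Pi$ are spirals of infinite length. With the radial and azimuthal unit vectors,
$$e_r+re_\theta=-r^2\nabla\Theta\quad\text{on }\Pi.\tag{10}$$
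The next proposition provides an approximate solution which has no component along these spirals.

**Proposition 3.6.** *Let $0<r_0\leq\frac12$. There is a field $F(t,y)$, smooth for $t\geq0$, $y_3\geq0$, $y\neq0$ and vanishing for $r\geq r_0/2$, with the following properties.*

*(a) We have*
$$|F|+|\partial_tF|+|\operatorname{curl}F|+r^{-1}|\partial_tF-i\operatorname{curl}F|\leq Cr^{-3/2}\ell^2(1+t)^{-2}.$$

*(b) The fields $F$, $\partial_tF$, $\partial_t^2F$ and $\operatorname{curl}F$ are bounded by $C(1+t)r^{-3/2}\ell^{-1}$, and $\|F(t)\|_{L_2}^2\to\frac12$.*

*(c) On $\Pi$ we have $F_\tau=f\,\nabla\Theta$, where $\int_0^\infty|f(t,y)|^2dt\leq Cr$.*

*(d) For fixed $t$ and $0<\eta<1$ there are smooth fields $F^\eta$, vanishing near $0$ and equal to $F(t)$ for $r\geq\eta$, with $F^\eta_\tau=f^\eta\nabla\Theta$ on $\Pi$. Uniformly in $\eta$,*
$$|F^\eta|+|\operatorname{curl}F^\eta|\leq C_tr^{-3/2}\ell^{-1},\qquad|f^\eta|\leq C_tr^{1/2}.$$

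*Proof. Step 1: modes.* For $\mu\in\mathbb R$ let $\nu:=-\frac12+i\mu$. The Legendre function of degree $\nu$ is
$$P_\mu(\zeta)=\sum_{k\geq0}c_k\Big(\frac{1-\zeta}2\Big)^k,\qquad c_0=1,\quad\frac{c_{k+1}}{c_k}=\frac{(k+\frac12)^2+\mu^2}{(k+1)^2}.$$
It is smooth in $(\mu,\zeta)\in\mathbb R\times[0,1]$ and solves $((1-\zeta^2)P_\mu')'+\nu(\nu+1)P_\mu=0$. Define
$$\omega(\mu):=\frac{P_\mu(0)}{\int_0^1P_\mu}=\frac{\sum_kc_k2^{-k}}{\sum_kc_k2^{-k}/(k+1)}>0.$$
Integrating the differential equation over $[0,1]$ gives
$$\omega(\mu)P_\mu'(0)=\nu(\nu+1)P_\mu(0).\tag{11}$$
As $\mu\to\infty$, each ratio $c_{k+1}/c_k$ tends to infinity, and hence so does $\omega(\mu)$. We may therefore fix a bounded open interval $J$ and $c>0$ with $\omega'\geq2c$ on $J$.

The function $\phi_\mu:=r^\nu P_\mu(y_3/r)$ is harmonic and homogeneous of degree $\nu$. Thus $\operatorname{curl}(\nabla\phi_\mu\times y)=(\nu+1)\nabla\phi_\mu$, so that
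$$B_\mu:=\frac{\omega(\mu)}{\nu+1}\,\nabla\phi_\mu\times y\qquad\text{satisfies}\qquad\operatorname{curl}B_\mu=\omega(\mu)\nabla\phi_\mu.$$
On $\Pi$ we have $\nabla\phi_\mu=r^{\nu-1}(\nu P_\mu(0)e_r+P_\mu'(0)e_3)$. By (10) and (11),
$$(\nabla\phi_\mu+B_\mu)_\tau=\nu P_\mu(0)r^{\nu-1}(e_r+re_\theta)=-\nu P_\mu(0)r^{\nu+1}\nabla\Theta.\tag{12}$$
The essential point is that the direction in (12) does not depend on $\mu$.

*Step 2: a wave packet.* Take $0\neq a\in C_c^\infty(J)$ and a smooth cut-off $\chi_0(r)$ which equals $1$ for $r\leq r_0/4$ and $0$ for $r\geq r_0/2$. Set
$$(\phi,B):=\int a(\mu)e^{it\omega(\mu)}(\phi_\mu,B_\mu)\,d\mu,\qquad F:=\chi_0\,(\nabla\phi+B).$$
Since $\partial_t\nabla\phi=i\operatorname{curl}B$,
$$\partial_tF-i\operatorname{curl}F=\chi_0\,\partial_tB-i\nabla\chi_0\times(\nabla\phi+B).\tag{13}$$
Write $I$ for any integral of the form
$$I(t,y)=\int e^{i(\mu\log r+t\omega(\mu))}m(\mu,y/r)\,d\mu,$$
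where $m$ is smooth and vanishes for $\mu\notin\operatorname{supp}a$. Then $\phi$, $B$ and their time derivatives have the form $r^{-1/2}I$. Likewise $\nabla\phi$, $\operatorname{curl}B$ and their time derivatives have the form $r^{-3/2}I$. By (12), $F_\tau=f\nabla\Theta$ with $f=\chi_0r^{1/2}I$.

Every such $I$ is bounded. For $r\geq e^{-ct}$, the derivative of the phase is at least a fixed multiple of $t+|\log r|$, and its higher derivatives are $O(t)$. Two integrations by parts give
$$|I|\leq C(t+\ell)^{-2}\qquad(r\geq e^{-ct}).\tag{14}$$
For $r<e^{-ct}$ we have $\ell\geq1+ct$. Hence $|I|\leq C\ell^2(1+t)^{-2}$ everywhere. Together with (13), this proves (a).

One integration by parts against $e^{i\mu\log r}$ gives
$$|I|\leq C(1+t)\ell^{-1},\tag{15}$$
and hence the bounds in (b). By Plancherel's theorem in the variable $\log r$, the $L_2$-norm of $\nabla\phi(t)$ over the half-space is finite, positive and independent of $t$. We scale $a$ so that its square is $\frac12$. By (14) and the estimate following it, $(1-\chi_0)\nabla\phi$ and $\chi_0B$ tend to $0$ in $L_2$. This completes (b).

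Substituting $\omega(\mu)$ for $\mu$ and using Plancherel's theorem in $t$, we find
$$\int_{\mathbb R}|I|^2dt=2\pi\int\frac{|m|^2}{\omega'}\,d\mu\leq C.$$
This proves (c).

*Step 3: approximation.* Let $\psi(r):=1-\chi_0(r/\eta)$ and
$$F^\eta:=\chi_0\,\big(\nabla(\psi\phi)+\psi B+\psi'\phi\;e_3\times y\big).$$
On $\Pi$ we have $e_3\times y=re_\theta$, so (10) yields
$$F^\eta_\tau=(\psi f-\chi_0r^2\psi'\phi)\nabla\Theta.$$
The estimates in (d) follow from (15), from $\operatorname{curl}\nabla(\psi\phi)=0$, and from $|\psi^{(k)}|\leq C_kr^{-k}$, which holds uniformly in $\eta$. ∎

It remains to concentrate the electric trace on one spiral strip and the magnetic trace on another. We do this by changing the fields only in a layer of thickness $r^2$.

*Proof of Theorem 3.2 (b). Step 1: the weight.* Choose a smooth $2\pi$-periodic function $\xi$ with values in $[-1,1]$ which equals $1$ on some interval and $-1$ on another. Choose smooth real $2\pi$-periodic functions $g_1,g_2$ such that
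$$1+g_1'=0\ \text{ wherever }\xi\neq1,\qquad1+g_2'=0\ \text{ wherever }\xi\neq-1.$$
For this it suffices to let $1+g_j'$ be a suitable periodic bump function with mean value $1$.

After a rigid motion, $p=0$ and $\Omega$ is given near $0$ by $x_3>\varrho(x_1,x_2)$, where $\varrho$ is smooth, $\varrho(0)=0$ and $\nabla\varrho(0)=0$. We use the coordinates
$$y=\kappa(x):=(x_1,x_2,x_3-\varrho(x_1,x_2)),$$
for which $\det\kappa'=1$ and $\kappa'=1+O(r)$. Fix $r_0\leq\frac12$ so small that $r_0\|g_j\|_\infty\leq\frac12$ and that $\{r\leq r_0\}$ lies in this chart and in the prescribed neighbourhood.

Let $\chi_1(r)\in[0,1]$ be smooth, equal to $1$ for $r\leq\frac34r_0$ and to $0$ for $r\geq\frac78r_0$. Define
$$\sigma:=\big(r\,\ell^{-\beta}\big)^{\xi(\Theta)\chi_1(r)}\quad\text{on }\Gamma\cap\{0<r<r_0\},$$
and $\sigma:=1$ elsewhere. This function is smooth off $p$, and $\sigma^{\pm1}\leq\ell^\beta/r$ for $r<r_0$. So it is a weight with the stated bound.

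*Step 2: the fields.* Let $\chi\in C_c^\infty(-1,1)$ with $0\leq\chi\leq1$ and $\chi(0)=1$. For $0<r<r_0$ and $y_3\geq0$ put
$$\Psi_j(y):=\frac{y}{1+r\,g_j(\Theta)\,\chi(y_3/r^2)}\qquad(j=1,2).$$
Outside the layer $Z:=\{0\leq y_3\leq r^2\}$ this is the identity. Since $Z$ avoids the $y_3$-axis for $0<r<r_0$, the map $\Psi_j$ is smooth. It preserves every ray from $0$, and $\frac23r\leq|\Psi_j|\leq2r$. In $Z$, the gradients of $\Theta$ and of $y_3/r^2$ are $O(r^{-2})$. So the gradient of the denominator is $O(r^{-1})$, and $\Psi_j'$ is bounded. On $\Pi$ we have
$$\Theta\circ\Psi_j=\Theta+g_j(\Theta).\tag{16}$$

For a smooth map $\Xi$, let $\Xi^*F:=(\Xi')^{\mathsf T}(F\circ\Xi)$ be the pull-back of $F$ as a $1$-form. Whether or not $\Xi$ is invertible,
$$\operatorname{curl}\Xi^*F=\operatorname{adj}(\Xi')\,\big((\operatorname{curl}F)\circ\Xi\big),\tag{17}$$
where $\operatorname{adj}$ denotes the adjugate matrix. With $F$ from Proposition 3.6, define $z=(u,w)$ by
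$$u:=(\Psi_1\circ\kappa)^*F,\qquad w:=i\,(\Psi_2\circ\kappa)^*F.$$
These fields vanish for $r\geq\frac34r_0$, and we extend them by zero to $\Omega$. The function $r^{-3/2}\ell^{-1}$ is square integrable near $0$. So Proposition 3.6 (b) and (17) show that $z\in C^1([0,\infty);X)$ and $z(t)\in\mathcal D(A_{\max})$.

*Step 3: the error in the interior.* We have
$$z'+A_{\max}z=(\partial_tu-\operatorname{curl}w,\ \partial_tw+\operatorname{curl}u).$$
Outside $Z$, both maps $\Psi_j\circ\kappa$ equal $\kappa$, and $\kappa'=1+O(r)$. Inside $Z$, their derivatives are bounded. By Proposition 3.6 (a) and (17), it follows that
$$|z'+A_{\max}z|+|z-(F,iF)\circ\kappa|\leq\frac{C\ell^2}{(1+t)^2}\cdot\begin{cases}r^{-1/2}&\text{outside }Z,\\ r^{-3/2}&\text{in }Z.\end{cases}$$
The layer $Z$ meets the sphere of radius $r$ in a set of area $2\pi r^3$. Hence the right-hand side has $L_2$-norm at most $C(1+t)^{-2}$ over $\{r<r_0\}$.

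Thus $\|z'+A_{\max}z\|$ is integrable, and $\|z(t)\|\to1$. By Proposition 3.6 (a), $z(t)$ also tends to $0$ uniformly outside every neighbourhood of $p$. In particular $z(t)\rightharpoonup0$.

*Step 4: the error on the boundary.* Taking tangential parts commutes with these pull-backs. By (16) and Proposition 3.6 (c),
$$(\Psi_j^*F)_\tau=(f\circ\Psi_j)\,(1+g_j'(\Theta))\,\nabla\Theta\quad\text{on }\Pi.$$
By the choice of $g_1$ and $g_2$, we have $\sigma=r\ell^{-\beta}$ wherever $u_\tau\neq0$, and $1/\sigma=r\ell^{-\beta}$ wherever $w_\tau\neq0$. Therefore
$$\sigma|u_\tau|^2+\sigma^{-1}|w_\tau|^2\leq Cr^{-3}\ell^{-\beta}\sum_{j=1}^2|f\circ\Psi_j|^2\quad\text{on }\Gamma\cap\{0<r<r_0\}.\tag{18}$$

We must check that the point $p$ itself contributes nothing to $d(z(t))$. Fix $t$, and define $u^\eta,w^\eta\in C^\infty(\overline\Omega)^3$ as in Step 2 with $F^\eta$ in place of $F$. By Proposition 3.6 (d), (17) and dominated convergence, they tend to $u(t),w(t)$ in $\mathcal D(\operatorname{curl})$ as $\eta\to0$. They satisfy (18) with $f^\eta$ in place of $f$. The right-hand side is then at most $C_tr^{-2}\ell^{-\beta}$, which is integrable on $\Gamma$ because $\beta>1$. Using the lower semicontinuity of $d$, estimate (6) and dominated convergence, we obtain
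$$2d(z(t))\leq\liminf_{\eta\to0}2d(u^\eta,w^\eta)\leq\int_\Gamma\big(\sigma|u_\tau(t)|^2+\sigma^{-1}|w_\tau(t)|^2\big).$$
By (18) and Proposition 3.6 (c), the integral of the right-hand side over $t\geq0$ is at most
$$C\int_0^{r_0}r^{-3}\ell^{-\beta}\cdot r\cdot r\,dr=C\int_0^{r_0}\frac{dr}{r(1+|\log r|)^\beta}<\infty.$$

All assumptions of Lemma 3.4 are satisfied, so $h_\sigma$ is trapping. The orbit given by that lemma stays within $\varepsilon$ of $z(t_0+t)$, and $\|z(t)\|_{L_2(\Omega\cap N)}\to1$ for every neighbourhood $N$ of $p$. This proves the last assertion. ∎

## References

[1] C. Amrouche, C. Bernardi, M. Dauge, V. Girault. Vector potentials in three-dimensional non-smooth domains. *Math. Methods Appl. Sci.* 21, 1998.

[2] J.-B. Baillon, R. E. Bruck, S. Reich. On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. *Houston J. Math.* 4, 1978.

[3] H. Barucq, B. Hanouzet. Asymptotic behavior of solutions to Maxwell's system in bounded domains with absorbing Silver–Müller's condition on the exterior boundary. *Asymptot. Anal.* 15, 1997.

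[4] A.-S. Bonnet-Ben Dhia, L. Chesnel, M. Rihani. Maxwell's equations with hypersingularities at a conical plasmonic tip. *J. Math. Pures Appl.* 161, 2022.

[5] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[6] B. R.-S. Cheo, V. H. Rumsey, W. J. Welch. A solution to the frequency-independent antenna problem. *IRE Trans. Antennas Propag.* 9, 1961.

[7] F. Conrad, M. Pierre. Stabilization of second order evolution equations by unbounded nonlinear feedback. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 11, 1994.

[8] M. Eller, I. M. Karabash. M-dissipative boundary conditions and boundary tuples for Maxwell operators. arXiv:2110.04586.

[9] M. Eller, I. M. Karabash. Homogenization and nonselfadjoint spectral optimization for dissipative Maxwell eigenproblems. arXiv:2401.01049.

[10] I. M. Karabash. M-dissipative generalized impedance boundary conditions, discrete spectra, and pointwise multipliers between fractional Sobolev spaces. arXiv:2502.00493.

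[11] P.-S. Kildal. Artificially soft and hard surfaces in electromagnetics. *IEEE Trans. Antennas Propag.* 38, 1990.

[12] J. Peetre. Espaces d'interpolation et théorème de Soboleff. *Ann. Inst. Fourier* 16, 1966.

[13] R. Picard. An elementary proof for a compact imbedding result in generalized electromagnetic theory. *Math. Z.* 187, 1984.

[14] N. Skrepek, M. Waurick. Semi-uniform stabilization of anisotropic Maxwell's equations via boundary feedback on split boundary. *J. Differential Equations* 394, 2024.

[15] O. J. Staffans, G. Weiss. A physically motivated class of scattering passive linear systems. *SIAM J. Control Optim.* 50, 2012.

[16] S. Trostorff. A characterization of boundary conditions yielding maximal monotone operators. *J. Funct. Anal.* 267, 2014.

[17] S. Trostorff. On a class of block operator matrices in system theory. Preprint MATH-AN-01-2015, TU Dresden; arXiv, February 2015.

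[18] M. Tucsnak, G. Weiss. How to get a conservative well-posed linear system out of thin air. Part II. Controllability and stability. *SIAM J. Control Optim.* 42, 2003.

[19] G. Weiss, O. J. Staffans. Maxwell's equations as a scattering passive linear system. *SIAM J. Control Optim.* 51, 2013.
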